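\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eb}{\mathbf{e}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Arbitrary dynamics in delayed electrostatic actuators]{Arbitrary dynamics in electrostatic actuators under feedback with a long delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\rule{0.9\textwidth}{0.1mm}\end{center}
\begin{abstract}
We study the electrostatic actuator with delayed feedback
\[
\ddot x+h(x)\dot x+x=1-\frac{e\,\big(V(t)+g_1(x-x_\tau)+g_2(\dot x-\dot x_\tau)\big)^2}{x^2},\qquad x_\tau(t)=x(t-\tau),
\]
where $h$ is smooth and positive, as in the linear and squeeze film damping laws. Fix the device and any gains $(g_1,g_2)\neq(0,0)$, however small. We prove that every diffeomorphism of a compact manifold is approximated in $C^r$ by the period map on an attracting invariant manifold, for every sufficiently long delay and a suitable open set of periodic voltages $V$. If $g_1<0$, these voltages are positive and stay below the pull-in voltage. Keeping $V$ fixed and increasing the delay by multiples of the period, we obtain exponentially many stable periodic solutions or, for another $V$, exponentially many chaotic attractors whose dimension grows linearly with the delay at constant entropy. These orders of dimension and entropy are optimal for motions confined to a compact set. The voltages are specially designed and have long periods, and the attractors are small.
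\end{abstract}
\begin{center}\rule{0.9\textwidth}{0.1mm}\end{center}

\section*{1. Introduction}

The basic model of an electrostatic micro-electro-mechanical system (MEMS), due to Nathanson \emph{et al.} \cite{Nathanson}, is a capacitor with one plate fixed and the other attached to a spring. In dimensionless variables, the gap $x>0$ between the plates obeys
\[
\ddot x+h(x)\dot x+x=1-\frac{eV^2(t)}{x^2},
\]
where $e>0$ is a constant of the device and $V$ is the applied voltage. The usual damping coefficients are
\[
h(x)=c\quad\text{(linear damping)},\qquad h(x)=\gamma/x^3\quad\text{(squeeze film damping)},
\]
with $c,\gamma>0$. We allow any smooth $h:\,]0,\infty[\,\to\,]0,\infty[$. A positive constant voltage below the \emph{pull-in voltage} $v^*=\sqrt{4/(27e)}$ produces a sink with $x>2/3$ and a saddle with $x<2/3$. For periodic voltages below $v^*$, linear damping and a nonresonance condition, there are again exactly two periodic solutions with the period of the voltage; see \cite{GT} and \cite[Theorem 2]{ARA}.

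\textbf{Delayed feedback.} Younis and his collaborators \cite{AY,SMY} showed experimentally and by perturbation methods that the controller of Pyragas \cite{Pyragas} can improve the stability of these devices. With gains $g_1,g_2\in\R$ and delay $\tau>0$, the equation becomes
\begin{equation}\label{eq:main}
\ddot x+h(x)\dot x+x=1-\frac{e\,\big(V(t)+g_1(x-x_\tau)+g_2(\dot x-\dot x_\tau)\big)^2}{x^2},\qquad x_\tau(t)=x(t-\tau).
\end{equation}
Amster, Rivera and Arredondo \cite{ARA} began the rigorous study of its periodic solutions. They continue the two solutions of the uncontrolled device to small gains and, under conditions on the gains, to small delays. Their simulations point to much more, including apparently chaotic motion for negative gains and long delays. They also remark that replacing the delay $d$ by $d+NT$ preserves the $T$-periodic solutions but changes the dynamics. Two questions arise. Which long-term behaviors can the controlled actuator have? And how do they change with $N$?

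\textbf{The results.} We answer the first question for long delays: up to an arbitrarily small error, all finite-dimensional behaviors occur. Fix $h$, $e$ and $(g_1,g_2)\ne(0,0)$, and let $f$ be a diffeomorphism of a compact manifold $M$. For every sufficiently large delay $d$ we construct $T>d$ and an open set of $T$-periodic voltages for which the period map has an attracting invariant copy of $M$, on which it is as close to $f$ in $C^r$ as we wish (Theorem \ref{thm:main}). If $g_1<0$, then $0<V<v^*$ and the motion stays in the nominally safe range $x>2/3$. If $g_1>0$, the same holds with the polarity of $V$ reversed. If $g_1=0$, the voltage may leave $[0,v^*]$ by an arbitrarily small amount.

For these voltages we can also follow the dynamics as $N$ grows. With delay $d+NT$, the actuator runs a number of almost independent copies of $f$ that grows linearly with $N$, and the error is uniform in $N$. This gives exponentially many stable periodic solutions, or exponentially many chaotic attractors with dimension proportional to the delay and constant entropy per unit time (Theorem \ref{thm:growth}). The latter is the scaling that Farmer \cite{Farmer} observed numerically in the Mackey--Glass equation. It cannot be improved for motions in a fixed compact set (Proposition \ref{prop:upper}). Our voltages are far from constant or sinusoidal, so we do not prove chaos at the parameters simulated in \cite{ARA}.

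\textbf{Earlier work.} The realization theorems of Hale, Rybakowski, and Faria and Magalh\~aes prescribe vector fields or their jets on invariant manifolds of delay equations by choosing the nonlinearity, in general with a number of delays that grows with the dimension; see \cite[Chapter 8]{HMO}. In \eqref{eq:main} the nonlinearity and the gains are given, and there is one delay. Chaos is known for specially constructed feedback functions \cite{LW}; see \cite{MG} for recent work on the Mackey--Glass equation. Finite dimensionality of compact invariant sets goes back to \cite{MP}, and effective upper bounds for long delays are given in \cite{Anikushin}. Growing numbers of periodic solutions at long delays are studied in \cite{YP}, and a delayed Duffing oscillator with infinitely many stable oscillations of unbounded amplitude appears in \cite{Fiedler}.

Two ideas in the proof come from elsewhere. The first is to regard a long delay line as a row of registers \cite{YG}. It underlies delay-based computing \cite{Appeltant}, which has been implemented with a MEMS resonator \cite{Dion}. The closest scheme is that of Stelzer \emph{et al.} \cite{Stelzer}, who emulate a deep network by one node with several delay loops and modulated gains. The second idea is to obtain arbitrary maps as rescaled compositions of simple polynomial maps, produced by passages near saddles, as in the work of Turaev \cite{Turaev}.

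The mechanism that joins them is specific to the actuator. When the load is almost zero, the electrostatic force \emph{squares} the delayed signal, so a pulse of size $\rho$ becomes one of size $\rho^2$. Holding the plate near a saddle amplifies the result back to size $\rho$, and the inertia of the plate adds each pulse to the next. Small corrections of the voltage select the coefficients of the resulting quadratic map.

Section 2 prepares these ingredients. Section 3 contains the main theorems and their proofs, and Section 4 gives examples. The Appendix proves the invariant manifold theorem that we need.

\section*{2. Preliminary results}

Equation \eqref{eq:main} is unchanged under $(V,g_1,g_2)\to(-V,-g_1,-g_2)$. We therefore assume throughout that
\begin{equation}\label{eq:gains}
(g_1,g_2)\neq(0,0),\qquad g_1\le0.
\end{equation}
In the proofs we multiply $V,g_1,g_2$ by $\sqrt e$, so that $e=1$. We write $X=(x,\dot x)^{tr}$, $\ell X=g_1x+g_2\dot x$ and $\eb=(0,1)^{tr}$. For a $T$-periodic voltage, the \emph{period map} $P$ sends the history $X|_{[-\tau,0]}\in C([-\tau,0],\R^2)$ to $X(T+\cdot)|_{[-\tau,0]}$, whenever the solution exists up to time $T$.

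Compact manifolds are smooth and have no boundary; they may be disconnected or zero-dimensional. Given such an $M$, we fix an embedding $M\subset\R^n$ and a thin open tubular neighborhood $U$, whose nearest point projection $\pi$ is smooth on $\overline U$. Cartesian products carry the maximum norm. We put $f^{\times\nu}=f\times\dots\times f$. The $C^r$ norm of a map defined on $M^\nu$ is that of its composition with $\pi^{\times\nu}$ on $U^\nu$. A compact submanifold $\mathcal M$ is an \emph{attracting invariant manifold} of a map $Q$ if $Q$ restricts to a diffeomorphism of $\mathcal M$ and
\[
\operatorname{dist}(Q^j\varphi,\mathcal M)\le C\,2^{-j}\operatorname{dist}(\varphi,\mathcal M),\qquad j\ge0,
\]
for some $C$ and all $\varphi$ near $\mathcal M$.

\subsection*{Slow reference motions}
We first prescribe a motion $\bar x=1-\zeta$ and then find a voltage that produces it. Set $\bar X=(\bar x,\dot{\bar x})^{tr}$ and
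\begin{equation}\label{eq:V0}
q=\sqrt{\zeta+h(\bar x)\dot\zeta+\ddot\zeta},\qquad V_0(t)=q(t)\bar x(t)-\ell\bar X(t)+\ell\bar X(t-d).
\end{equation}
If $\zeta$ is $T$-periodic, then $\bar x$ solves \eqref{eq:main} with $V=V_0$ for every delay $\tau=d+NT$. For $V=V_0+\beta$ and $X=\bar X+Y$, the total load is $q\bar x+\ell Y+u$, where
\begin{equation}\label{eq:u}
u(t)=\beta(t)-\ell Y(t-\tau).
\end{equation}
By Taylor's formula, \eqref{eq:main} takes the form
\begin{equation}\label{eq:Y}
\dot Y=A(t)Y+\eb\big(F(t,u)+\mathcal N(t,Y,u)Y\big),\qquad F(t,u)=-\frac{2qu}{\bar x}-\frac{u^2}{\bar x^2},
\end{equation}
with
\[
A(t)=\begin{pmatrix}0&1\\[2pt] -1-h'(\bar x)\dot{\bar x}+\dfrac{2q^2-2g_1q}{\bar x}&-h(\bar x)-\dfrac{2g_2q}{\bar x}\end{pmatrix}.
\]
The row vector $\mathcal N$ is a smooth function of $(\bar X(t),q(t),Y,u)$ that vanishes at $(Y,u)=0$. We denote by $\Phi(t,s)$, $s\le t$, the propagator of $\dot Y=A(t)Y$, and we set $\Phi(t,s)=0$ for $s>t$.

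When $\zeta\equiv q^2$ is constant, $\det A=(1-3q^2+2g_1q)/(1-q^2)$. Thus $A$ is a saddle for $q_c<q<1$, where
\[
q_c=\tfrac13\Big(g_1+\sqrt{g_1^2+3}\Big)\le1/\sqrt3 ,
\]
with equality only if $g_1=0$. For $q=0$ we get a matrix $A_0$ whose eigenvalues have negative real parts. Given $q_2\in\,]q_c,1[$ and $\eta>0$, we call a smooth function $\zeta$ \emph{slow} if
\[
0<\zeta\le q_2^2,\qquad |\dot\zeta|+|\ddot\zeta|\le\eta\zeta .
\]

\begin{lemma}\label{lem:slow}
Let $\varepsilon>0$. There are $0<q_1<q_c<q_2<1/\sqrt2$, with $q_2<1/\sqrt3$ if $g_1<0$, and positive constants $\eta\le1$, $C,\sigma_0,c_0$, such that $q$ is well defined and positive for every slow $\zeta$, and:
\begin{enumerate}
\item $|\Phi(t,s)|\le C\ee^{-\sigma_0(t-s)}$ if $\zeta\le q_1^2$ on $[s,t]$. Also $|\ee^{tA_0}|\le C\ee^{-\sigma_0t}$ for $t\ge0$.
\item If $g_1<0$, then $c_0\big(\sqrt{\zeta(t)}+\zeta(t-d)\big)\le V_0(t)\le v^*-c_0$. If $g_1=0$, then $-\varepsilon/2\le V_0\le v^*+\varepsilon/2$.
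\end{enumerate}
\end{lemma}

\begin{proof}
We have $q=\sqrt\zeta\,(1+O(\eta))$. If $q_1$ is small and $\zeta\le q_1^2$, then $A(t)$ is close to $A_0$, and a quadratic Lyapunov function for $A_0$ gives (1). Next, with $G(y)=y(1-y^2+g_1y)$,
\[
V_0(t)=G\big(\sqrt{\zeta(t)}\big)+|g_1|\zeta(t-d)+O(\eta)\big(\sqrt{\zeta(t)}+\zeta(t-d)\big).
\]
The function $G(y)/y$ is decreasing and equals $2q_c^2-g_1q_c>0$ at $q_c$. This gives the lower bounds when $q_2-q_c$ and $\eta$ are small. The maximum of $G$ on $[0,1]$ is attained at $q_c$, so
\[
V_0\le q_c(1-q_c^2)+|g_1|(q_2^2-q_c^2)+O(\eta).
\]
Finally $q_c(1-q_c^2)\le v^*$, with strict inequality if $g_1<0$.
\end{proof}

\subsection*{Passages near the saddle}
Let $A_1,A_2$ be the matrices $A$ at the constant levels $\zeta=q_1^2,q_2^2$. The matrix $A_2$ has eigenvalues $\lambda>0>-\mu$, with eigenvectors $\mathbf r_+,\mathbf r_-$ and dual row vectors $\mathbf l_+,\mathbf l_-$. Put $\sigma=\frac14\min\{\lambda,\mu,\sigma_0\}$.

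Any two levels in $]0,q_2^2]$ can be joined by a monotone slow function that is constant near its ends: interpolate $\log\zeta$ over a long interval. Fix such an \emph{entry} from $q_1^2$ to $q_2^2$ and such an \emph{exit} from $q_2^2$ to $q_1^2$. Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be their propagators. An exit, a rest of length $S$ at the level $q_1^2$ and an entry have the combined propagator
\[
W(S)=\Phi_{\rm in}\ee^{SA_1}\Phi_{\rm out},\qquad W_{ab}=\mathbf l_aW\mathbf r_b=O(\ee^{-4\sigma S}),\quad a,b\in\{+,-\}.
\]
We may assume that $W_{++}(0)\ne0$. Indeed, if it vanishes, then $(W(0)^2)_{++}=W_{+-}(0)W_{-+}(0)\ne0$ because $W(0)$ is invertible. In that case we use the succession exit, entry, exit as our exit, which replaces $W(0)$ by $W(0)^2$. In either case $\zeta\ge q_1^2$ along the entry and the exit.

\begin{lemma}\label{lem:W}
There are $\kappa\in\{-1,1\}$ and a sequence $S\to\infty$ along which
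\[
W_{++}=\kappa\rho,\qquad 0<\rho\to0,\qquad W_{+-}W_{-+}=o(\rho).
\]
\end{lemma}

\begin{proof}
Both eigenvalues of $A_1$ have real part in $]\operatorname{tr}A_1,0[$. Hence $W_{++}(S)\ee^{-S\operatorname{tr}A_1}$ is a nonzero solution of a linear equation with constant coefficients whose exponents have positive real parts. It is therefore unbounded. Since $\det W(S)=\det W(0)\,\ee^{S\operatorname{tr}A_1}$, there is a sequence along which $W_{++}$ has a constant sign and $\det W=o(W_{++})$. Now use $W_{+-}W_{-+}=W_{++}W_{--}-\det W$.
\end{proof}

From now on $S$ belongs to this sequence, and $L\to\infty$ is defined by $\ee^{\lambda L}=1/\rho$.

We need two model solutions, both independent of $S$. Take first the function $\zeta$ that equals $q_2^2$ for $t\le0$, starts the exit at $t=0$ and then rests forever. Let $E$ solve $\dot E=AE$ with $E(t)=\ee^{\lambda t}\mathbf r_+$ for $t\le0$. Take next the function $\zeta$ that rests at $q_1^2$, completes the entry at $t=0$ and equals $q_2^2$ afterwards. Let the row vector $\Psi$ solve $\dot\Psi=-\Psi A$ with $\Psi(t)=\ee^{-\lambda t}\mathbf l_+$ for $t\ge0$. Then
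\begin{equation}\label{eq:decay}
|E(t)|+|\Psi(t)|\le C\ee^{-4\sigma|t|}.
\end{equation}
With $q$ and $\bar x$ taken from the second model, define
\[
\xi=\ell E,\qquad \psi=\frac{2q}{\bar x}\Psi\eb,\qquad \chi(t)=\mathbf 1_{t\ge0}\,\ell\ee^{tA_0}\eb,\qquad \Omega(t)=-\int_0^\infty\psi(t+s)\chi(s)\,ds .
\]
For $\theta\in\R$ and $\beta_1,\beta_2\in C_c^\infty(\R)$, put
\begin{equation}\label{eq:gate}
\mathcal G(z;a,b)=\int_\R\Omega\,(2\hat u+\hat u^2)\,dt-b\int_\R\psi\beta_2\,dt,\qquad \hat u(t)=a\beta_1(t)-z\,\xi(t+\theta).
\end{equation}

\begin{lemma}\label{lem:gate}
There are $\theta,\beta_1,\beta_2$ and $\alpha\ne0$ such that every real quadratic polynomial in $z$ with leading coefficient $\alpha$ equals $\mathcal G(z;a,b)$ for some $a,b\in\R$. Moreover $\mathcal G(0;0,b)=-b$.
\end{lemma}

\begin{proof}
None of $\xi,\chi,\psi$ vanishes identically. If $\xi\equiv0$, the first component $y$ of $E$ satisfies $g_1y+g_2\dot y=0$, which is impossible for a nonzero function that decays at both ends. Next, $\chi(0^+)=g_2$ and $\dot\chi(0^+)=g_1-h(1)g_2$ are not both zero. Finally, $\Psi\eb\equiv0$ would force $\Psi\equiv0$ by the equation for $\Psi$.

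The functions $\xi^2,\chi,\psi$ decay exponentially, so their Fourier transforms are analytic and have isolated zeros. The function $\theta\mapsto\int\Omega(t)\xi(t+\theta)^2dt$ is, up to sign and reflections, their convolution. So it takes a value $\alpha\ne0$ at some $\theta$. In particular $\Omega\,\xi(\cdot+\theta)\not\equiv0$, and we may choose $\beta_1,\beta_2$ with $\int\Omega\,\xi(\cdot+\theta)\beta_1=\int\psi\beta_2=1$. Then, for some constants $c_1,c_2,c_3$,
\[
\mathcal G(z;a,b)=\alpha z^2+(c_1-2a)z+c_2a+c_3a^2-b.\qedhere
\]
\end{proof}

\subsection*{Quadratic layers}
Let $\Gamma$ be the $K\times K$ lower triangular matrix with entries $\kappa^{i-j}$ for $j\le i$. For $z\in\R^K$, let $z^2$ be the vector of squares of the coordinates. A \emph{layer} is a map
\[
\Lambda(z)=\Gamma(\alpha z^2+Dz+\mathbf c),\qquad D\text{ diagonal},\quad\mathbf c\in\R^K.
\]
For $z=(z',z'')\in\R^{K-n}\times\R^n$, let $\Theta z=(z'',0)\in\R^n\times\R^{K-n}$.

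\begin{lemma}\label{lem:layers}
For every polynomial map $\mathcal F:\R^n\to\R^n$ there is $K\ge2n$ such that $(z',z'')\mapsto(0,\mathcal F(z''))$ is a limit, uniformly on compact sets with all derivatives, of maps
\[
H(z)=\delta^{-1}\Lambda_m\circ\dots\circ\Lambda_1(\delta\,\Theta z),
\]
where $m\ge2$, $\delta\ne0$ and the $\Lambda_k$ are layers.
\end{lemma}

\begin{proof}
At first, allow each layer its own nonzero coefficient in place of $\alpha$. Let $\mathfrak S$ be the closure of the set of compositions of such maps. It is closed under composition and contains $\Gamma(\alpha'z^2+Dz+\mathbf c)$ for every $\alpha'\in\R$.

Let $\mathfrak T$ be the closed semigroup of matrices generated by $\Gamma$ and the diagonal matrices. Then $\Gamma\mathfrak T\subset\mathfrak S$. For invertible $D$ we have $D\Gamma D^{-1}=(I-B)^{-1}$, where $B$ is supported on the first subdiagonal and has arbitrary nonzero entries there. Letting all but one of them tend to zero, we obtain the elementary matrices that add a multiple of $z_j$ to $z_{j+1}$. Together with the invertible diagonal matrices, these generate the lower triangular group. Hence $\mathfrak T=\Gamma\mathfrak T$ is the set of all lower triangular matrices.

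Composing with $\Gamma^{-1}$, we see that $\mathfrak S$ contains every map $z\mapsto\alpha'z^2+Dz+\mathbf c$. Let $D_t$ have entry $0$ in position $j$ and $t$ elsewhere, and let $D_t'$ have entry $1$ in position $j$ and $1/t$ elsewhere. As $t\to\infty$, the map $D_t'(z^2+D_tz)$ converges to the one that squares $z_j$ and fixes the other coordinates. Thus, within $\mathfrak S$, we can overwrite $z_j$ by an affine function of $z_1,\dots,z_{j-1}$, or by its square. Since $4ab=(a+b)^2-(a-b)^2$, finitely many such steps write $\mathcal F(z_1,\dots,z_n)$ into the last $n$ coordinates, for a suitable $K$. A diagonal matrix erases the others. As the identity belongs to $\mathfrak S$, the approximating compositions can be taken of length $m\ge2$.

It remains to restore the coefficient $\alpha$. If $\tilde\Lambda_k$ has coefficient $\alpha_k\ne0$, then $\Lambda_k(z)=\delta_k\tilde\Lambda_k(z/\delta_{k-1})$ is a layer provided that $\delta_k=\alpha\delta_{k-1}^2/\alpha_k$. This recursion gives $\delta_m=C\delta_0^{2^m}$ with $C\ne0$. Since $2^m-1$ is odd, there is a real solution with $\delta_m=\delta_0=\delta\ne0$.
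\end{proof}

\section*{3. Main results}

\begin{theorem}[Arbitrary dynamics]\label{thm:main}
Fix $e>0$, a smooth positive $h$, and gains satisfying \eqref{eq:gains}. Let $f$ be a smooth diffeomorphism of a compact manifold $M$, let $r\ge1$ be an integer and let $\varepsilon>0$. There are an integer $m\ge2$ and $d_0>0$ with the following property. For every $d\ge d_0$ there are $T\in\,]2md,(2m+1)d[$ and a nonempty open set $\mathcal O\subset C(\R/T\Z)$ such that, for every $V\in\mathcal O$:
\begin{enumerate}
\item $0<V<v^*$ if $g_1<0$, and $-\varepsilon<V<v^*+\varepsilon$ if $g_1=0$.
\item For the delay $\tau=d$, the period map $P$ of \eqref{eq:main} has an attracting invariant manifold $\iota(M)$, where $\iota$ is a $C^r$ embedding, and
\[
\|\iota^{-1}\circ P\circ\iota-f\|_{C^r}<\varepsilon.
\]
\item More generally, let $N\ge0$ be any integer, $\tau=d+NT$ and $\nu=2mN+1$. Then $P^\nu$ has an attracting invariant manifold $\iota_N(M^\nu)$, where $\iota_N$ is a $C^r$ embedding, and
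\[
\|\iota_N^{-1}\circ P^\nu\circ\iota_N-f^{\times\nu}\|_{C^r}<\varepsilon.
\]
\end{enumerate}
The solutions on these manifolds satisfy $1/3\le x\le2$ and $|\dot x|\le1$ at all times, and $x>2/3$ if $g_1<0$.
\end{theorem}

\subsection*{The input voltage}
Let $\varepsilon_1$ be the constant that Theorem \ref{thm:graph} (see Appendix) associates with $f,r,\varepsilon$. Approximate $f\circ\pi$ on $\overline U$ by a polynomial map and apply Lemma \ref{lem:layers}. We obtain $K,m,\delta$ and layers $\Lambda_1,\dots,\Lambda_m$ such that
\begin{equation}\label{eq:H}
\big\|H(z',z'')-\big(0,f(\pi z'')\big)\big\|_{C^{r+1}(\hat U)}<\varepsilon_1/2,\qquad \hat U=\{|z'|<1\}\times U .
\end{equation}
From now on $\Lambda_1$ stands for $\Lambda_1\circ\Theta$, and $\Lambda_{k+m}=\Lambda_k$. Write $\Theta_k=\Theta$ if $k\equiv1\pmod m$, and $\Theta_k=I$ otherwise. By Lemma \ref{lem:gate} there are numbers $a_{k,j},b_{k,j}$, of period $m$ in $k$, such that
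\begin{equation}\label{eq:ab}
\Lambda_k(z)=\Gamma\Big(\mathcal G\big((\Theta_kz)_j;a_{k,j},b_{k,j}\big)\Big)_{j=1}^K,\qquad a_{k,j}=0\ \text{ if }k\equiv1\ (\mathrm{mod}\ m),\ j>n.
\end{equation}
All these data are now fixed. The remaining parameters are $S$ and $d$.

A \emph{burst} is the following slow function. It rises monotonically from $\rho^2$ to $q_1^2$ and rests there for a time $S$. It then performs $K$ times the succession
\[
\text{entry},\quad\text{plateau of length $L$ at the level $q_2^2$},\quad\text{exit},\quad\text{rest of length $S$}.
\]
Finally it returns monotonically to $\rho^2$. Let $\Delta$ be the duration of one succession. Our function $\zeta$ consists of translates of one burst, which occupy closed intervals $Z_k$, $k\in\Z$, and it equals $\rho^2$ elsewhere. Let $[s_{k,j},t_{k,j}]$ be the $j$-th plateau of $Z_k$. The bursts are placed so that $s_{1,1}=3d/2$ and
\begin{equation}\label{eq:place}
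s_{k+1,1}=2d+\theta+\begin{cases}t_{k,1}&\text{if }m\nmid k,\\ t_{k,K-n+1}&\text{if }m\mid k.\end{cases}
\end{equation}
Then $Z_{k+m}=Z_k+T$, where $T=2md+m(L+\theta)+(K-n)\Delta$. Put
\[
Z=\bigcup_kZ_k,\qquad R=Z-d=Z-\tau .
\]
The pulses will be squared on $R$ and amplified on $Z$.

We take $d\ge d_0(S)$, where $d_0(S)$ is so large that $\ee^{-\sigma d/8}\le\rho^3$, that $0<T-2md<d/100$, and that $Z_k$ lies within $d/100$ of the point $(2k-\frac12)d$ for $-1\le k\le m+1$. One more condition on $d_0(S)$ appears in Lemma \ref{lem:prop}. In particular, the components of $Z$ and $R$ are at distance at least $d/4$ from each other and from the points $jT$, $jT\pm d$, $jT\pm2d$, $j\in\Z$.

The set $\mathcal O$ consists of the voltages $V=V_0+\beta$, with $V_0$ as in \eqref{eq:V0} and
\begin{equation}\label{eq:beta}
\beta(t)=\sum_{k,j}\Big(\rho\,a_{k,j}\,\beta_1(t+d-s_{k,j})+\rho^2\,b_{k,j}\,\beta_2(t-s_{k,j})\Big)+\tilde\beta(t),
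\end{equation}
where $\tilde\beta\in C(\R/T\Z)$ and $\|\tilde\beta\|_\infty<\rho^3$.

\medskip\noindent\textbf{Convention.} The symbols $O$ and $o$ refer to $S\to\infty$. They are uniform in $d\ge d_0(S)$, $N\ge0$, $\tilde\beta$, the indices and time. For a quantity that depends on an initial history or on a vector of amplitudes, they also apply to its derivatives of each fixed order with respect to that variable, uniformly on bounded sets. For histories and solutions we use the norm
\[
\|Y\|=\sup_t\frac{|Y(t)|}{w(t)},\qquad w=\rho^2\ \text{ on }R,\qquad w=\rho\ \text{ outside }R,
\]
which is equivalent to the usual one for each fixed $S$.

\subsection*{The linear equation}
Define
\[
\mathfrak t_k(t)=\sum_{i=1}^K\ee^{-\sigma|t-t_{k,i}|},\qquad \mathfrak s_k(s)=\sum_{j=1}^K\ee^{-\sigma|s-s_{k,j}|}.
\]

\begin{lemma}\label{lem:prop}
If $d_0(S)$ is large enough, then $|\Phi(t,0)|\le C\ee^{-2\sigma t}$ for $t\ge0$ and, for all $s,t\in\R$,
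\[
\Big|\Phi(t,s)-\frac1\rho\sum_k\sum_{j\le i}\kappa^{i-j}E(t-t_{k,i})\Psi(s-s_{k,j})\Big|\le C\ee^{-2\sigma|t-s|}+o(\rho^{-1})\sum_k\mathfrak t_k(t)\mathfrak s_k(s),
\]
with $C$ independent of $S$ and $d$.
\end{lemma}

\begin{proof}
By \eqref{eq:decay}, the term with indices $(k,i,j)$ can be absorbed in the right-hand side unless $|t-t_{k,i}|+|s-s_{k,j}|<\min\{S,L\}$. In that case $s<t$, the interval $[s,t]$ lies in $Z_k$, and it meets exactly the plateaus $j,\dots,i$. This settles the case $s>t$.

Suppose that $[s,t]$ contains a point at distance at least $d/4$ from $Z$, and that it meets $J\ge0$ bursts. Then $t-s\ge Jd/4$. Lemma \ref{lem:slow} gives $|\Phi(t,s)|\le C\,C_S^J\,\ee^{-4\sigma(t-s)}$, where $C_S$ does not depend on $d$. We require that $C_S\le\ee^{\sigma d_0(S)/2}$, and obtain $|\Phi(t,s)|\le C\ee^{-2\sigma(t-s)}$. This includes the assertion on $\Phi(t,0)$.

Otherwise $[s,t]$ meets at most one burst, and we drop the index $k$. If it meets no plateau, then $|\Phi(t,s)|\le C\ee^{-4\sigma(t-s)}$, because the entry and the exit have fixed lengths. Suppose finally that it meets the plateaus $j,\dots,i$. With $s'=\max\{s,s_j\}$ and $t'=\min\{t,t_i\}$, put
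\begin{align*}
E_+&=\ee^{\lambda(t'-t_i)}\Phi(t,t')\mathbf r_+,& E_-&=\ee^{-\mu(t'-s_i)}\Phi(t,t')\mathbf r_-,\\
\Psi_+&=\ee^{-\lambda(s'-s_j)}\mathbf l_+\Phi(s',s),&\Psi_-&=\ee^{-\mu(t_j-s')}\mathbf l_-\Phi(s',s).
\end{align*}
Then
\[
E_+=O(\ee^{-4\sigma|t-t_i|}),\quad E_-=O(\ee^{-4\sigma(t-s_i)}),\quad \Psi_+=O(\ee^{-4\sigma|s-s_j|}),\quad\Psi_-=O(\ee^{-4\sigma(t_j-s)}).
\]
Moreover $E_+=E(t-t_i)$ if $t\le t_i+S$, and $\Psi_+=\Psi(s-s_j)$ if $s\ge s_j-S$. Therefore
\[
E_+\Psi_+=E(t-t_i)\Psi(s-s_j)+o(1)\,\mathfrak t(t)\mathfrak s(s).
\]
If $i=j$, then $\Phi(t,s)=\rho^{-1}E_+\Psi_++O(\ee^{-4\sigma(t-s)})$, and we are done.

If $i>j$, we diagonalize the propagator on each plateau and obtain
\[
\Phi(t,s)=\sum_{a_j,\dots,a_i\in\{+,-\}}\rho^{-n_+}\,\ee^{-\mu Ln_-}\Big(\prod_{l=j}^{i-1}W_{a_{l+1}a_l}\Big)E_{a_i}\Psi_{a_j}.
\]
Here $n_+$ counts the signs $+$ in the word $a_j\dots a_i$, and $n_-$ counts the signs $-$ other than its first and last letters. The word $+\dots+$ gives $\kappa^{i-j}\rho^{-1}E_+\Psi_+$. The word $-\dots-$ gives $O(\ee^{-4\sigma(t-s)})$.

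Split any other word into maximal runs of equal signs. By Lemma \ref{lem:W}, a run of signs $+$ contributes a factor $\pm\rho^{-1}$. A run of signs $-$ between two such runs contributes $O(|W_{+-}W_{-+}|)=o(\rho)$. A final run of signs $-$ contributes, together with $E_-$,
\[
O(\ee^{-4\sigma S})|E_-|=O(\ee^{-4\sigma(t-t_{i-1})})=o(1)\,\mathfrak t(t).
\]
In the same way an initial run of signs $-$ contributes $o(1)\,\mathfrak s(s)$ together with $\Psi_-$. At least one run of signs $-$ is present, so the word gives $o(\rho^{-1})\,\mathfrak t(t)\mathfrak s(s)$. There are at most $2^K$ words.
\end{proof}

\subsection*{The nonlinear equation}
Three operations describe the solutions. With $u$ obtained from $Y$ by \eqref{eq:u}, and for $z\in\R^K$, let
\begin{align*}
E_k[z](t)&=\rho\sum_{i=1}^Kz_i\,E(t-t_{k,i}),\\
\mathcal SY(t)&=-\int_0^{d/8}\ee^{sA_0}\eb\,(2\rho u+u^2)(t-s)\,ds,\\
\mathcal R_kY&=\Gamma\Big(-\rho^{-2}\int_{Z_k}\psi(s-s_{k,j})\,u(s)\,ds\Big)_{j=1}^K .
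\end{align*}
The first writes a vector as a train of pulses, the second squares the delayed signal, and the third reads the result. Note that $\mathcal R_kY$ depends only on the values of $Y$ on $Z_k-\tau\subset R$.

\begin{prop}\label{prop:sol}
Let $\varphi$ range over a ball of any fixed radius in $\big(C([-\tau,0],\R^2),\|\cdot\|\big)$. For large $S$, the solution $Y$ of \eqref{eq:u}--\eqref{eq:Y} with history $\varphi$ exists on $[0,\nu T]$, depends smoothly on $\varphi$ and is $O(1)$ in the norm $\|\cdot\|$. Moreover,
\begin{align}
Y&=\Phi(\cdot,0)\varphi(0)+\sum_{k=1}^{m\nu}E_k[\mathcal R_kY]+o(\rho)&&\text{on }[0,\nu T],\label{eq:pulses}\\
Y&=\mathcal SY+o(\rho^2)&&\text{on }R\cap[0,\nu T].\label{eq:squares}
\end{align}
\end{prop}

\begin{proof}
For $t\ge0$ let
\[
\omega(t)=\rho^2+\rho\,\ee^{-\sigma t}+\rho\sum_k\mathfrak t_k(t),\qquad \mathcal Kg(t)=\int_0^t\Phi(t,s)\eb\,g(s)\,ds .
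\]
We have $\omega=O(w)$ and $\omega(s)\le\ee^{\sigma|t-s|}\omega(t)$. Also $\int_0^\infty\mathfrak s_k\,\omega=o(\rho)$, because the distance from the points $s_{k,j}$ to $0$ and to the points $t_{k',i}$ tends to infinity. So Lemma \ref{lem:prop} gives
\begin{equation}\label{eq:green}
|g|\le\rho^2\ \Longrightarrow\ |\mathcal Kg|\le C\omega,\qquad\qquad |g|\le\rho\,\omega\ \Longrightarrow\ |\mathcal Kg|\le o(1)\,\omega .
\end{equation}

Suppose that $Y$ is known and is $O(1)$ on $[-\tau,t_*-\tau]$, as it is for $t_*=\tau$. On $[0,t_*]$ we then have $u=O(\rho)$, and $u=O(\rho^2)$ at the points of $Z$. Since $q=\rho$ outside $Z$, it follows that $F(\cdot,u)=O(\rho^2)$ on all of $[0,t_*]$. On this interval we solve
\[
Y=\Phi(\cdot,0)\varphi(0)+\mathcal KF(\cdot,u)+\mathcal K\big(\mathcal N(\cdot,Y,u)Y\big)
\]
in the norm $\sup|Y|/\omega$. The first two terms are $O(1)$ in this norm. If $Y=O(\omega)$, then $Y$, $u$ and their variations are $O(\rho)$. Since $\mathcal N(t,0,0)=0$, the function $\mathcal N(\cdot,Y,u)Y$ is $O(\rho\,\omega)$, and so are its derivatives with respect to $Y$ and $\varphi$. By \eqref{eq:green}, the last term is $o(1)$ together with its derivatives on any fixed ball. The contraction principle gives a solution on $[0,t_*]$, smooth in $\varphi$, with
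\begin{equation}\label{eq:onepass}
Y=\Phi(\cdot,0)\varphi(0)+\mathcal KF(\cdot,u)+o(\omega)=O(\omega).
\end{equation}
As $\omega=O(w)$, we may increase $t_*$ by $\tau$ and repeat. We have
\begin{equation}\label{eq:nuT}
2m\tau<\nu T=2m\tau+(T-2md)<(2m+1)\tau .
\end{equation}
So $2m+1$ steps suffice, whatever the value of $N$, and \eqref{eq:onepass} holds on $[0,\nu T]$.

By Lemma \ref{lem:prop},
\[
\mathcal KF(\cdot,u)(t)=\rho\sum_k\sum_{j\le i}\kappa^{i-j}E(t-t_{k,i})\ \rho^{-2}\!\int_0^{\nu T}\Psi(s-s_{k,j})\eb\,F(s,u(s))\,ds+o(\rho).
\]
The part of each integral where $|s-s_{k,j}|\ge\min\{S,L\}$ is $o(\rho^2)$. The rest is empty unless $1\le k\le m\nu$. There $\zeta$ agrees with the model that defines $\psi$, and $u=O(\rho^2)$. So the integral equals $-\int_{Z_k}\psi(s-s_{k,j})u(s)\,ds+o(\rho^2)$. This proves \eqref{eq:pulses}.

If $t\in R\cap[0,\nu T]$, then on $[t-d/8,t]$ we have $\zeta=\rho^2$, $A=A_0+O(\rho)$ and $Y=O(\omega)=O(\rho^2)$. Equation \eqref{eq:Y} becomes $\dot Y=A_0Y-\eb(2\rho u+u^2)+O(\rho^3)$. Variation of constants gives \eqref{eq:squares}.
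\end{proof}

The next lemma says that two passages through the delay line apply one layer.

\begin{lemma}\label{lem:onelayer}
Let $k\in\Z$ and $z=O(1)$. Suppose that $\hat Y=E_{k-\nu}[z]+o(\rho)$ within distance $d/4$ of $Z_{k-\nu}$, and that $Y=\mathcal S\hat Y+o(\rho^2)$ on $Z_k-\tau$. Then $\mathcal R_kY=\Lambda_k(z)+o(1)$.
\end{lemma}

\begin{proof}
Since $Z_{k-\nu}=Z_{k-1}-2NT$, the values of $\mathcal S\hat Y$ on $Z_k-\tau$ involve $\hat Y$ only within distance $d/4$ of $Z_{k-\nu}$. By \eqref{eq:place}, the point $s_{k,j}-2\tau-\theta$ is the center $t_{k-\nu,i}$ of the pulse with amplitude $(\Theta_kz)_j$. The exception is $k\equiv1\pmod m$ with $j>n$, when there is no pulse at that point and $(\Theta_kz)_j=0$. All other centers are at distance at least $\Delta\to\infty$. By \eqref{eq:beta}, for $t$ in any bounded interval,
\[
\rho^{-1}\Big(\beta(s_{k,j}+t-\tau)-\ell\hat Y(s_{k,j}+t-2\tau)\Big)=\hat u(t)+o(1),\qquad \hat u=a_{k,j}\beta_1-(\Theta_kz)_j\,\xi(\cdot+\theta).
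\]
The left-hand side is $O(1)$ for all the values of $t$ involved, and $\chi$ decays exponentially. Hence the function $u$ associated with $Y$ is $O(\rho^2)$ on $Z_k$ and satisfies, again for bounded $t$,
\[
\rho^{-2}u(s_{k,j}+t)=b_{k,j}\beta_2(t)+\big(\chi*(2\hat u+\hat u^2)\big)(t)+o(1).
\]
Multiply by $-\psi(t)$, which also decays exponentially, and integrate. By \eqref{eq:gate} the result is $\mathcal G((\Theta_kz)_j;a_{k,j},b_{k,j})+o(1)$. These operations are polynomial in $z$ and in the error terms, so the same estimates hold for derivatives. Now use \eqref{eq:ab}.
\end{proof}

\subsection*{Reduction of the period map}
Let $Q\varphi=Y(\nu T+\cdot)|_{[-\tau,0]}$. This is $P^\nu$, translated by the history of $\bar X$.

\begin{prop}\label{prop:factor}
On bounded sets and for large $S$, there are smooth maps
\[
\Pi:C([-\tau,0],\R^2)\to(\R^K)^\nu,\qquad \mathcal E:(\R^K)^\nu\to C([-\tau,0],\R^2),
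\]
both $O(1)$, such that
\[
Q=\mathcal E\circ\Pi+o(1),\qquad \Pi\circ\mathcal E=H^{\times\nu}+o(1).
\]
\end{prop}

\begin{proof}
For $1\le k\le\nu$ let $\bar k\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. Put
\[
\Lambda_k^>=\Lambda_m\circ\dots\circ\Lambda_{\bar k+1},\qquad \Lambda_k^<=\Lambda_{\bar k-1}\circ\dots\circ\Lambda_1,
\]
where an empty composition is the identity. If $Y$ is the solution with history $\varphi$, we write $z_k=\mathcal R_kY$ and define
\[
(\Pi\varphi)_k=\delta^{-1}\Lambda_k^>(z_k),\qquad1\le k\le\nu .
\]
For $y=(y_1,\dots,y_\nu)$ we define
\[
\hat Y_y=\sum_{k=1}^\nu E_{k-\nu}\big[\Lambda_k^<(\delta y_k)\big],\qquad \mathcal E(y)=\big(\hat Y_y+\mathcal S\hat Y_y\big)\big|_{[-\tau,0]} .
\]
Observe that
\begin{equation}\label{eq:sizes}
\hat Y_y=O(\rho)\ \text{ and }\ \mathcal S\hat Y_y=O(\rho^2)\ \text{ everywhere},\qquad\hat Y_y=o(\rho^2)\ \text{ on }R.
\end{equation}
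So $\mathcal E=O(1)$, while $\Pi=O(1)$ by Proposition \ref{prop:sol}.

By \eqref{eq:pulses}, \eqref{eq:squares} and Lemma \ref{lem:onelayer} with $\hat Y=Y$,
\[
z_k=\Lambda_k(z_{k-\nu})+o(1),\qquad\nu<k\le m\nu .
\]
Let $y=\Pi\varphi$. Since $\nu\equiv1\pmod m$, applying this relation $m-1$ times gives
\[
z_{k+(m-1)\nu}=\Lambda_k^<\circ\Lambda_k^>(z_k)+o(1)=\Lambda_k^<(\delta y_k)+o(1),\qquad1\le k\le\nu.
\]
Translation by $-\nu T$ sends $Z_{k+(m-1)\nu}$ to $Z_{k-\nu}$. The bursts $Z_{1-\nu},\dots,Z_0$ lie in $[-2\tau,0]$, and all others are at distance at least $d/4$ from this interval. Also $\nu T-2\tau\ge2d$ by \eqref{eq:nuT}, so the first term in \eqref{eq:pulses} is negligible on $[\nu T-2\tau,\nu T]$. Consequently $Y(\nu T+\cdot)=\hat Y_y+o(\rho)$ on $[-2\tau,0]$. Then \eqref{eq:squares} gives $Y(\nu T+\cdot)=\mathcal S\hat Y_y+o(\rho^2)$ on $R\cap[-\tau,0]$. Together with \eqref{eq:sizes}, this proves that $Q=\mathcal E\circ\Pi+o(1)$.

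Now let $y$ be arbitrary, and let $Y$ be the solution with history $\mathcal E(y)$. For $1\le k\le\nu$, the interval $Z_k-\tau$ lies either in $[-\tau,0]$ or in $[d/4,\tau]$. In both cases $Y=\mathcal S\hat Y_y+o(\rho^2)$ on it. In the first case this follows from \eqref{eq:sizes}. In the second it follows from \eqref{eq:squares}, because $Y=\hat Y_y+o(\rho)$ on $[-\tau,0]$. Lemma \ref{lem:onelayer} gives $\mathcal R_kY=\Lambda_k\circ\Lambda_k^<(\delta y_k)+o(1)$. Therefore
\[
(\Pi\mathcal E(y))_k=\delta^{-1}\Lambda_k^>\circ\Lambda_k\circ\Lambda_k^<(\delta y_k)+o(1)=H(y_k)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\beta=O(\rho)$, Lemma \ref{lem:slow} gives (1) for large $S$, except for the positivity of $V$ when $g_1<0$. If $t$ is in the support of a nonzero term $\rho\,a_{k,j}\beta_1$ of \eqref{eq:beta}, then by \eqref{eq:ab} and \eqref{eq:place} the point $t-d$ is at bounded distance from the end of a plateau. Hence $\zeta(t-d)\ge q_1^2$ and $V(t)\ge c_0q_1^2-O(\rho)>0$. At all other times $V(t)\ge c_0\rho-O(\rho^2)>0$.

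Assertion (2) is the case $N=0$ of (3). To prove (3), let $\mathcal B$ be the open unit ball of $\big(C([-\tau,0],\R^2),\|\cdot\|\big)$. For $0<\varepsilon_2<1$ define
\[
\mathcal I(y,\vartheta)=\mathcal E(y)+\varepsilon_2\vartheta,\qquad \mathcal J(\varphi)=\Big(\Pi\varphi,\ \frac{Q\varphi-\mathcal E\Pi\varphi}{\varepsilon_2}\Big).
\]
Then $Q=\mathcal I\circ\mathcal J$. By Proposition \ref{prop:factor}, the map $\hat Q=\mathcal J\circ\mathcal I$ satisfies
\[
\hat Q(y,\vartheta)=\big(H^{\times\nu}(y)+O(\varepsilon_2)+o(1),\ \varepsilon_2^{-1}o(1)\big)\qquad\text{in }C^{r+1}(\hat U^\nu\times\mathcal B).
\]
Choose first $\varepsilon_2$ small and then $S$ large, so that these errors are below $\varepsilon_1/2$ for all $d\ge d_0=d_0(S)$, all $V\in\mathcal O$ and all $N$. By \eqref{eq:H}, Theorem \ref{thm:graph} applies to $\hat Q$, with the Banach space $(\R^{K-n})^\nu\times C([-\tau,0],\R^2)$. It gives a $C^r$ embedding $\hat\iota$ of $M^\nu$ with attracting image, and a diffeomorphism $\tilde f$ such that $\hat Q\circ\hat\iota=\hat\iota\circ\tilde f$ and $\|\tilde f-f^{\times\nu}\|_{C^r}<\varepsilon$.

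Put $\iota_N=\mathcal I\circ\hat\iota$. Then $Q\circ\iota_N=\iota_N\circ\tilde f$. The map $\iota_N$ is an embedding because $\mathcal J\circ\iota_N=\hat\iota\circ\tilde f$ is one. Its image is attracting because $Q^{j+1}=\mathcal I\circ\hat Q^j\circ\mathcal J$ and the maps $\mathcal I,\mathcal J$ are Lipschitz on bounded sets. Adding the history of $\bar X$ to $\iota_N$ gives (3).

On this manifold $X=\bar X+O(\rho)$ at all times. The last assertion follows from $1-q_2^2\le\bar x<1$ and $|\dot{\bar x}|\le1/2$.
\end{proof}

\subsection*{Growth with the delay}
We use two classical facts. An Anosov diffeomorphism of a torus is topologically conjugate to the linear automorphism homotopic to it (Franks and Manning \cite{Manning}). A hyperbolic toral automorphism is transitive, and its topological entropy is the sum of the logarithms of the moduli of its expanding eigenvalues \cite{KH}. By the \emph{entropy per unit time} of an invariant set of $P^\nu$ we mean its topological entropy divided by $\nu T$.

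\begin{theorem}[Exponentially many attractors]\label{thm:growth}
Fix $e,h,g_1,g_2,\varepsilon$ as in Theorem \ref{thm:main}, an integer $p\ge2$, and one of the two statements below. For every sufficiently large $d$ there are $T>d$ and a nonempty open set of $T$-periodic voltages, satisfying Theorem \ref{thm:main}(1), for which that statement holds at every delay $\tau=d+NT$, $N\ge0$, with an integer $\nu\ge\tau/(2d)$ that equals $1$ when $N=0$.
\begin{itemize}
\item[a)] Equation \eqref{eq:main} has at least $p^\nu$ exponentially stable $\nu T$-periodic solutions.
\item[b)] The map $P^\nu$ has $p^\nu$ disjoint attracting invariant tori of dimension $2\nu$. On each of them it is a transitive Anosov diffeomorphism with $\nu$ expanding directions, and the entropy per unit time equals $T^{-1}\log\frac{3+\sqrt5}2$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:main}, decreasing $\varepsilon$ if necessary. Note that $\tau\le d+N(2m+1)d\le2\nu d$. For a), let $M$ consist of $p$ points and let $f$ be the identity.

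For b), let $M$ consist of $p$ copies of $\R^2/\Z^2$, with $f=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on each. Then $M^\nu$ is a union of $p^\nu$ tori, each of them preserved by $\tilde f=\iota_N^{-1}\circ P^\nu\circ\iota_N$. Write tangent vectors as $(v_+,v_-)\in\R^\nu\times\R^\nu$ along the expanding and contracting directions of $f^{\times\nu}$, with the maximum norm. For small $\varepsilon$, independently of $\nu$, the derivative $D\tilde f$ maps the cone $|v_-|\le|v_+|$ strictly into itself and expands its vectors by at least $2$. Its inverse does the same to the cone $|v_+|\le|v_-|$. So $\tilde f$ is Anosov, with $\nu$ expanding directions. It is homotopic to $f^{\times\nu}$, hence conjugate to it, and its entropy on each torus is $\nu\log\frac{3+\sqrt5}2$.
\end{proof}

\begin{remark}
Identifying solutions or tori that differ by a time shift in $T\Z$ divides these counts by at most $\nu$, so the growth remains exponential.
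\end{remark}

The orders of the dimension and the entropy in b) are optimal. Bounds of this kind are known for delay equations \cite{MP,Anikushin}. We include a short proof that is uniform in the voltage.

\begin{prop}\label{prop:upper}
Fix $e,h,g_1,g_2$, a compact set $\mathcal D\subset\,]0,\infty[\,\times\R$ and $v>0$. There is $C>0$ such that the following holds for every $\tau>0$ and every continuous periodic voltage with $|V|\le v$. If $\mathcal A=P^\nu(\mathcal A)$ is compact, for some $\nu\geq 1$, and the solutions through $\mathcal A$ take values in $\mathcal D$, then $\mathcal A$ has upper box dimension at most $C(1+\tau)$ and entropy per unit time at most $C$.
\end{prop}

\begin{proof}
The difference $Y$ of two solutions with values in $\mathcal D$ satisfies $|\dot Y(t)|\le C_1(|Y(t)|+|Y(t-\tau)|)$. Put $t_0=1/(8C_1)$. Consider a family of solutions, any two of which differ by at most $\epsilon$ on $[t-\tau,t]$. We can split it into at most $C_2$ subfamilies in which the values at time $t$ differ by at most $\epsilon/4$, where $C_2$ is an absolute constant. As long as $|Y|\le\epsilon$ we have $|\dot Y|\le2C_1\epsilon$. So two solutions in the same subfamily differ by at most $\epsilon/2$ on $[t,t+t_0]$.

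Repeating this with $\epsilon$ fixed bounds the entropy per unit time by $t_0^{-1}\log C_2$. After $J=\lceil\tau/t_0\rceil$ repetitions, the whole histories in each subfamily differ by at most $\epsilon/2$. The solutions through $\mathcal A$ extend to all negative times. Starting at time $-jJt_0$, we cover $\mathcal A$ by $C_2^{jJ}$ sets of diameter at most $2^{-j}\operatorname{diam}\mathcal D$. So its dimension is at most $J\log_2C_2$.
\end{proof}

\begin{remark}
Take $\mathcal D=[1/3,2]\times[-1,1]$ and $v=v^*+1$. For $\varepsilon\le1$, the conclusions of Theorem \ref{thm:main} force $d\ge C^{-1}\dim M-1$. The hypothesis that the delay is long therefore cannot be removed from that theorem.
\end{remark}

\section*{4. Examples}

Consider first an overdamped actuator, with $h\equiv c\ge2$. The nonresonance condition of \cite[Theorem 2]{ARA} then holds for every period. Without feedback, each nonconstant $T$-periodic voltage with $0<V<v^*$ produces exactly two positive $T$-periodic solutions. Now add a position gain $g_1<0$ of arbitrarily small modulus. By Theorem \ref{thm:growth} with $N=0$, for a long delay and a suitable voltage in the same range there are as many stable $T$-periodic solutions as we wish, all with $x>2/3$. So the two-solution picture does not survive any fixed negative position gain uniformly in the delay and the voltage.

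Next, let $f$ be a diffeomorphism of the sphere with a Plykin attractor, or of a three-manifold with a Smale--Williams solenoid. Hyperbolic attractors persist under $C^1$ perturbations, up to topological conjugacy \cite{KH}. By Theorem \ref{thm:main}, the period map of the actuator has a strange attractor of the same type, for either damping law, for any nonzero pair of gains and for every sufficiently long delay. This happens for an open set of voltages, which therefore contains trigonometric polynomials.

These examples describe what the model allows and are not operating recipes. The period is longer than $4d$, the voltage sweeps a large part of its range, and the attractors lie within $O(\rho)$ of one periodic reference motion. We control their basins only at the small scales of the norm $\|\cdot\|$. It remains open whether arbitrary dynamics also occur for a constant or sinusoidal voltage, or for a fixed delay when the plate may come arbitrarily close to contact.

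\section*{Appendix}

The following is a simple case of the persistence of normally hyperbolic manifolds \cite{HPS,BLZ}. We prove it by the usual graph transform, because we need constants that do not depend on $\nu$.

\begin{theorem}\label{thm:graph}
Let $f$ be a smooth diffeomorphism of the compact manifold $M\subset U\subset\R^n$, let $r\ge1$ and let $\varepsilon>0$. There is $\varepsilon_1>0$ with the following property. Let $\nu\ge1$, and let $\mathfrak X$ be any Banach space, with open unit ball $\mathcal B$. Let $\hat Q:U^\nu\times\mathcal B\to(\R^n)^\nu\times\mathfrak X$ be smooth and $\varepsilon_1$-close in $C^{r+1}$ to
\[
Q_0(z,\vartheta)=\big((f\circ\pi)^{\times\nu}(z),0\big).
\]
Then $\hat Q$ has an attracting invariant manifold $\hat\iota(M^\nu)$, where $\hat\iota$ is a $C^r$ embedding and $\|\hat\iota^{-1}\circ\hat Q\circ\hat\iota-f^{\times\nu}\|_{C^r}<\varepsilon$.
\end{theorem}

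\begin{proof}
In the maximum norm, the derivatives of $\pi^{\times\nu}$, of $(f^{\pm1})^{\times\nu}$ and of products of charts from a fixed finite atlas of $M$ are bounded independently of $\nu$. The estimates given by the chain rule and by differentiating an inverse function do not involve the dimension. So the constants $C$ below depend only on $M,U,f,r$.

For small $\varepsilon_1$, the map $\hat Q$ sends its domain into itself. Let $\hat\pi(z,\vartheta)=\pi^{\times\nu}(z)$. Its fibers are convex, and $Q_0$ is constant on each of them. Hence
\begin{equation}\label{eq:fiber}
|\hat Qy-\hat Qy'|\le\varepsilon_1|y-y'|\qquad\text{if }\hat\pi y=\hat\pi y'.
\end{equation}
Let $\iota_0$ be the inclusion of $M^\nu$, and consider the smooth sections $\iota$ of $\hat\pi$ with $\|\iota-\iota_0\|_{C^{r+1}}\le1$. For these, $\hat Q\circ\iota$ is $C\varepsilon_1$-close in $C^{r+1}$ to $\iota_0\circ f^{\times\nu}$. So $f_\iota=\hat\pi\circ\hat Q\circ\iota$ is $C\varepsilon_1$-close to $f^{\times\nu}$. It is a local diffeomorphism of a compact manifold and is homotopic to a diffeomorphism. It is therefore a diffeomorphism, and $\|f_\iota^{-1}\|_{C^{r+1}}\le C$. The section $\mathcal T\iota=\hat Q\circ\iota\circ f_\iota^{-1}$ satisfies
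\[
\|\mathcal T\iota-\iota_0\|_{C^{r+1}}=\|(\hat Q\circ\iota-\iota_0\circ f_\iota)\circ f_\iota^{-1}\|_{C^{r+1}}\le C\varepsilon_1\le1 .
\]
By \eqref{eq:fiber}, both $\hat Q\circ\iota-\hat Q\circ\iota'$ and $f_\iota-f_{\iota'}$ are bounded by $C\varepsilon_1\|\iota-\iota'\|_{C^0}$. Since the sections are uniformly Lipschitz,
\[
\|\mathcal T\iota-\mathcal T\iota'\|_{C^0}\le C\varepsilon_1\|\iota-\iota'\|_{C^0}.
\]
Thus $\mathcal T^j\iota_0$ converges uniformly. Being bounded in $C^{r+1}$, it converges in $C^r$ by interpolation. The limit $\hat\iota$ is a section, hence an embedding. It satisfies $\hat Q\circ\hat\iota=\hat\iota\circ f_{\hat\iota}$, where $f_{\hat\iota}$ is a diffeomorphism and $\|f_{\hat\iota}-f^{\times\nu}\|_{C^r}\le C\varepsilon_1<\varepsilon$.

Finally, $|y-\hat\iota(\hat\pi y)|$ is comparable to the distance from $y$ to $\hat\iota(M^\nu)$. The point $\hat Q\hat\iota(\hat\pi y)$ lies on this manifold, so \eqref{eq:fiber} shows that $\hat Q$ multiplies that distance by at most $C\varepsilon_1\le1/2$.
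\end{proof}

\end{document}
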